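# A characterization of monomial models by the optimality of proportional covariation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a probability in a discrete model is changed, the other entries of the same distribution are usually rescaled proportionally. This rule is known to give the closest admissible distribution in several analyses of models whose atomic probabilities are monomials. We prove converse results. Consider any strictly positive model on a finite sample space that depends real-analytically on probability vectors, each with at least three entries. Proportional covariation minimizes every φ-divergence in every one-way analysis if and only if the atomic probabilities are monomials with positive coefficients and the degree in each vector has a distribution that does not depend on that vector. In one-way analyses it minimizes the I-divergence in both directions if and only if it satisfies the Pythagorean identity, and we determine all models with this property. They are necessarily algebraic, they obey a chain rule under arbitrary multi-way changes, and they are monomial up to coefficients whenever they are polynomial. For these models we also determine the sets of varied parameters for which proportional covariation minimizes the I-divergence at all parameter values. In multilinear monomial models the same condition governs every differentiable φ-divergence other than the multiples of the reversed I-divergence. In Bayesian networks it reduces to a test on pairs of varied rows.

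*Keywords:* Ax–Schanuel theorem, Bayesian networks, Covariation, I-projections, Monomial models, Sensitivity analysis.

## 1. Introduction

A sensitivity analysis of a discrete model changes some input probabilities and records the effect on the outputs. The inputs come in groups that sum to one, so other inputs must be *covaried*. The standard choice is proportional covariation, which preserves the ratios between them [10, 15].

The justification for this choice is that it disturbs the model as little as possible. Chan and Darwiche [2] proved this for their distance when one parameter of a Bayesian network (BN) is varied. Leonelli, Görgen and Smith [12] extended the result to φ-divergences, to multilinear models and to variations within one conditional probability table. Leonelli and Riccomagno [13] introduced *monomial models* (MMs) as a general setting, expressed optimality through the Pythagorean identity for the I-divergence, and proposed three classes of optimal multi-way analyses. Leonelli [11] considered monomials with higher exponents.

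All these results assume a monomial parametrization. The assumption excludes networks with hidden variables, posterior distributions, stationary distributions, and most models built from link functions. It is therefore natural to ask whether the justification extends to such models, or whether it depends on the monomials.

We show that it depends on them. We allow an arbitrary strictly positive, real-analytic model on a finite sample space, with at least three parameters in each group. We assume only that proportional covariation is optimal whenever a *single* parameter is varied.

- If it is optimal for all φ-divergences, the atomic probabilities are monomials with positive coefficients (Theorem 3).
- If the model is polynomial, optimality for the I-divergence in either direction gives the same conclusion (Theorem 2).
- In general, optimality for the I-divergence in both directions is equivalent to the Pythagorean identity. It forces the model to be algebraic, of an explicit form that extends the monomial one, and it determines the I-divergence of every *multi-way* change (Theorem 1).

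Each result is an equivalence once a condition on the degrees is added. For the resulting models we then find exactly which multi-way analyses are optimal at all parameter values (Theorems 4 and 5). This settles the question on φ-divergences raised in [13]. It also shows that one of the three classes proposed there is not optimal in general.

Axiomatic results such as Csiszár's [3] characterize the divergence, whereas here the divergence is given and the model is unknown. The closest result of the latter kind that we know is Nagaoka's [14]: a model that is both an exponential and a mixture family is statistically equivalent to a simplex. Our models need be neither. Two elementary steps below solve functional equations related to those that characterize relative entropy [7] and the Dirichlet distribution [6]. The main step uses the differential forms from Ax's proof of the functional version of Schanuel's conjecture [1, 8, 16]. They turn real linear relations among log-probabilities into integer relations, and integer relations cannot vary continuously with the parameters.

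Sections 2–4 introduce the models, the divergences and the notions of optimality. Section 5 states the characterizations. Section 6 treats multi-way analyses, and Section 7 revisits an application. Section 8 discusses what remains open. The longer proofs are in Appendix A.

## 2. Discrete parametric models

Let $\mathbb Y$ be a set of $q$ atoms. Let $S_1,\dots,S_n$ be a partition of $[k]=\{1,\dots,k\}$ into *blocks* of size at least two. Write $|v|$ for the sum of the entries of a vector $v$, and put
$$\Theta=\{\theta\in\mathbb R^k_{>0}: |\theta_{S_i}|=1\text{ for all }i\in[n]\}.$$
Logarithms and quotients of vectors are taken entrywise, and $x^r=\prod_a x_a^{r_a}$.

**Definition 1.** A *model* is a real-analytic map $\theta\mapsto P_\theta$ from $\Theta$ to the strictly positive distributions on $\mathbb Y$. It is *algebraic* (respectively *polynomial*) if every $P_\theta(y)$ is an algebraic (respectively polynomial) function of $\theta$.

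The map need not be injective.

**Definition 2.** A model is a *compensated MM* if, for all $\theta\in\Theta$,
$$P_\theta(y)=c_y\,\theta^{A_y}z(\theta)^{B_y},\qquad \sum_y P_\theta(y)B_y=0. \tag{1}$$
Here $c_y>0$, $A$ is a rational $q\times k$ matrix, $B$ is an integer $q\times s$ matrix of rank $s\ge0$, and $z(\theta)\in\mathbb R^s_{>0}$. The model is

- a *weighted MM* if $s=0$ and $A$ has non-negative integer entries;
- an *MM* if moreover every $c_y=1$;
- a *multilinear MM* if moreover $A$ has entries in $\{0,1\}$.

The *degree* of $y$ in block $i$ is $N_i(y)=|A_{y,S_i}|$. The *usage* of block $i$ is $\nu_i(\theta)=\sum_yP_\theta(y)N_i(y)$.

The last two classes are those of [13]. Weights appear as soon as some blocks of an MM are held fixed.

The function $z$ is determined by $c$, $A$ and $B$. Indeed, the second equation in (1) says that $\ln z(\theta)$ is the unique critical point of the strictly convex function $\zeta\mapsto\sum_yc_y\theta^{A_y}e^{B_y\zeta}$. The graph of $z$ is therefore semialgebraic, so *every compensated MM is algebraic*.

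**Example 1.** Take one block of size three, put $z=\theta_1+\theta_2$, and let
$$P_\theta=\left(\frac{\theta_1^2}{2z},\ \frac{\theta_1\theta_2}{z},\ \frac{\theta_2^2}{2z},\ \frac z2,\ \theta_3\right).$$
The first three entries add up to the fourth, so (1) holds with $B=(-1,-1,-1,1,0)^{\mathsf T}$. The usage is $2\cdot z/2+\theta_3=1$. This is not a weighted MM, since its fourth entry is not a multiple of a monomial in $\theta$.

### 2.1. Multilinear models and Bayesian networks

A multilinear MM is *regular* if $N_i(y)\le1$ for all $i$ and $y$. Whether this always holds is left open in [13]. It does, because the atoms form what complexity theory calls a subcube partition.

**Lemma 1.** *Every multilinear MM is regular. Moreover, there is a map $\xi\mapsto y(\xi)$ from $S_1\times\dots\times S_n$ onto $\mathbb Y$ with two properties. Every index occurring in the monomial of $y(\xi)$ is one of $\xi_1,\dots,\xi_n$. If the $\xi_i$ are independent with laws $\theta_{S_i}$, then $y(\xi)$ has law $P_\theta$.*

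*Proof.* The identity $\sum_y\theta^{A_y}=1$ extends to the closure of $\Theta$. At the vertex given by $\xi$ every monomial is $0$ or $1$, so exactly one equals $1$. Call its atom $y(\xi)$. An atom $y$ obtained in this way contains at most one index from each block, and the event $\{y(\xi)=y\}$ has probability $\theta^{A_y}$. These probabilities already sum to one, so there are no other atoms. ∎

Consider a BN on $Y_1,\dots,Y_m$ with parent sets $\Pi_a$. It has one block, or *row*, $(a,\pi)$ for each vertex $a$ and each configuration $\pi$ of its parents. It is a multilinear MM, and the usage of row $(a,\pi)$ is $P_\theta(Y_{\Pi_a}=\pi)$.

## 3. Divergences

For a convex function $\phi$ on $(0,\infty)$ with $\phi(1)=0$, the φ-divergence is
$$\mathcal D_\phi(Q\|P)=\sum_yP(y)\,\phi\big(Q(y)/P(y)\big).$$
The choice $\phi(x)=x\ln x$ gives the *I-divergence* $\mathcal D(Q\|P)$ [4]. The choice $\phi(x)=-\ln x$ gives the *reversed I-divergence* $\mathcal D(P\|Q)$. The *CD distance* [2] is $\max_y\ln(Q(y)/P(y))-\min_y\ln(Q(y)/P(y))$.

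We use the following standard form of the data processing inequality.

**Lemma 2.** *Suppose that $\tilde P/P$ is a function of a statistic that has the same law under $Q$ and $\tilde P$. Then $\tilde P$ is at least as close to $P$ as $Q$ is, in every φ-divergence and in CD distance.*

*Proof.* On each level set of the statistic, the constant value of $\tilde P/P$ is the $P$-average of $Q/P$. Jensen's inequality gives the first claim. The second holds because an average lies between the extreme values. ∎

The familiar chain rule for BNs [9] extends to all the models of Definition 2.

**Proposition 1.** *In a compensated MM, $\sum_yP_\theta(y)A_{y,j}=\nu_i(\theta)\theta_j$ for $j\in S_i$, and*
$$\mathcal D(P_{\bar\theta}\|P_\theta)=\sum_{i\in[n]}\nu_i(\bar\theta)\,\mathcal D(\bar\theta_{S_i}\|\theta_{S_i})\qquad\text{for all }\bar\theta,\theta\in\Theta. \tag{2}$$

*Proof.* Put $\mu=A^{\mathsf T}P_{\bar\theta}$. By (1) the terms involving $z$ cancel, and the left side of (2) equals $\sum_j\mu_j\ln(\bar\theta_j/\theta_j)$. This is minimal over $\Theta$ at $\theta=\bar\theta$, so $\mu_j/\bar\theta_j$ is constant on each block. Summing over $S_i$ shows that the constant is $\nu_i(\bar\theta)$. ∎

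Changing one block at a time shows that the coefficients in any identity of the form (2) are unique and non-negative.

## 4. Sensitivity analysis

Let $V\subset[k]$ index the varied parameters, and put $V_i=V\cap S_i$. We always assume $V_i\ne S_i$. Block $i$ is *varied* if $V_i\neq\emptyset$, and the indices in $S_i\setminus V_i$ are then *covaried*.

Given $\theta\in\Theta$, choose positive target values $\tilde\theta_V$ with $|\tilde\theta_{V_i}|<1$ for all $i$. Let $\Theta_{\rm sensi}$ be the set of $\bar\theta\in\Theta$ that take these values on $V$ and agree with $\theta$ on the blocks that are not varied. Its image under the model is the set $L_{\rm sensi}$ of [13]. The *proportional covariation* is the point $\tilde\theta\in\Theta_{\rm sensi}$ with
$$\tilde\theta_j=\frac{1-|\tilde\theta_{V_i}|}{1-|\theta_{V_i}|}\,\theta_j,\qquad j\in S_i\setminus V_i.$$
Throughout, $P=P_\theta$, $\tilde P=P_{\tilde\theta}$ and $Q=P_{\bar\theta}$.

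**Definition 3.** Proportional covariation is *optimal for $V$*, with respect to $\mathcal D_\phi$, if $\mathcal D_\phi(\tilde P\|P)\le\mathcal D_\phi(Q\|P)$ for all $\theta$, all targets and all $\bar\theta\in\Theta_{\rm sensi}$. Optimality with respect to the CD distance is defined likewise. Proportional covariation is *Pythagorean for $V$* if, with the same quantifiers,
$$\mathcal D(Q\|P)=\mathcal D(Q\|\tilde P)+\mathcal D(\tilde P\|P). \tag{3}$$
It is *one-way* optimal, or *one-way* Pythagorean, if the property holds for every $V$ with one element.

The defect in (3) is
$$\mathcal D(Q\|P)-\mathcal D(Q\|\tilde P)-\mathcal D(\tilde P\|P)=\langle Q-\tilde P,\ \ln\tilde P-\ln P\rangle. \tag{4}$$

Consider a single block, viewed as a distribution on $S_i$. The ratio $\tilde\theta_j/\theta_j$ is constant over the covaried indices, and these have the same total mass under $\bar\theta$ and $\tilde\theta$. By (4) and Lemma 2, proportional covariation of a single distribution is thus Pythagorean, and optimal for all φ-divergences and for the CD distance.

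## 5. The models in which proportional covariation is optimal

A block of size two leaves no choice of covariation, so one-way optimality says nothing about it. The theorems of this section therefore require blocks of size at least three. They apply to any other model once its binary blocks are held fixed.

### 5.1. The I-divergence

**Theorem 1.** *For a model whose blocks all have size at least three, the following are equivalent.*

*(a) Proportional covariation is one-way optimal for both the I-divergence and the reversed I-divergence.*

*(b) Proportional covariation is one-way Pythagorean.*

*(c) The chain rule (2) holds with some functions $\nu_i$, where $\nu_i$ does not depend on block $i$.*

*(d) The model is a compensated MM in which the usage of each block does not depend on that block.*

*In particular, a model with these properties is algebraic.*

The proof is in A.3. Conditions (a) and (b) only compare parameter vectors that differ in one block, yet they determine the form of the divergence between any two points of the model.

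### 5.2. Algebraic and polynomial models

For algebraic models, one direction of the divergence is enough.

**Theorem 2.** *Suppose that all blocks have size at least three.*

*(i) In an algebraic model, proportional covariation is one-way optimal for the I-divergence if and only if the conditions of Theorem 1 hold.*

*(ii) In a polynomial model, it is one-way optimal for the reversed I-divergence if and only if the model is a weighted MM.*

*(iii) In a polynomial model, it is one-way optimal for the I-divergence if and only if the model is a weighted MM in which the usage of each block does not depend on that block.*

The proof is in A.4. Example 1 satisfies condition (d) of Theorem 1, so "polynomial" cannot be weakened to "rational" in (ii) or (iii).

### 5.3. φ-divergences

Optimality for more divergences removes the compensating factors, with no algebraic assumption.

**Theorem 3.** *For a model whose blocks all have size at least three, the following are equivalent.*

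*(a) Proportional covariation is one-way optimal for every φ-divergence.*

*(b) It is one-way optimal for $\phi(x)=x^\alpha-1$, for each $\alpha=2,\dots,q$.*

*(c) The model is a weighted MM and, for each $i$, the law of $N_i$ under $P_\theta$ does not depend on block $i$.*

The proof is in A.5.

### 5.4. Examples

**Example 2 (hidden variables).** Take a BN whose variables all have at least three states, and measure divergences on the margin of the observed variables. This margin is a polynomial model. Proportional covariation is one-way optimal for the I-divergence, in either direction, if and only if no hidden vertex has an observed child.

If there is no such vertex, the margin is itself a BN. Otherwise let $a$ be an observed child of a hidden vertex. Fix an observed configuration $y$ and a row $(a,\pi)$ compatible with it. As a function of that row, the probability of $y$ is $\beta_0+\beta_1P(Y_a=y_a\mid\pi)$ with $\beta_0,\beta_1>0$. This is not a multiple of a monomial, so Theorem 2 applies.

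**Example 3 (dynamic models).** A time-homogeneous Markov chain $Y_1,Y_2,Y_3$ on at least three states is an MM, so Theorem 2(ii) applies. The usage of the transition row of state $v$ is $P(Y_1=v)+P(Y_2=v)$, which depends on that row. By Theorem 2(iii), proportional covariation is not one-way optimal for the I-divergence.

**Example 4 (infinite sample spaces).** Take one block, and let $P_\theta$ be Gaussian with mean $(\sqrt{\theta_j})_j$ and identity covariance. In both directions the I-divergence is $\frac12\sum_j(\bar\theta_j^{1/2}-\theta_j^{1/2})^2$. This is a φ-divergence between the parameter vectors, so condition (a) of Theorem 1 holds. It is also bounded, so condition (c) fails. The restriction on the sample space therefore cannot be dropped.

## 6. Multi-way sensitivity analyses

Binary blocks are allowed from now on.

### 6.1. An exact criterion

**Definition 4.** In a compensated MM, the set $V$ is *neutral* if the usage of every varied block is constant on every set $\Theta_{\rm sensi}$.

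Thus moving mass between covaried parameters must not alter how often a varied block is used.

**Theorem 4.** *In a compensated MM, the following are equivalent.*

*(a) Proportional covariation is optimal for $V$ with respect to the I-divergence.*

*(b) It is Pythagorean for $V$.*

*(c) $V$ is neutral.*

*Proof.* Put $d_i=\mathcal D(\tilde\theta_{S_i}\|\theta_{S_i})$, which is zero if block $i$ is not varied. The chain rule (2) and the Pythagorean identity in each block give
$$\mathcal D(Q\|P)=\mathcal D(Q\|\tilde P)+\mathcal D(\tilde P\|P)+\sum_i\big(\nu_i(\bar\theta)-\nu_i(\tilde\theta)\big)d_i.$$
Hence (c) implies (b), and (b) implies (a).

Assume (a), and let $\partial$ be a derivative along $\Theta_{\rm sensi}$. Both $\mathcal D(Q\|P)$ and $\mathcal D(Q\|\tilde P)$ are stationary at $\tilde\theta$, so $\sum_id_i\,\partial\nu_i(\tilde\theta)=0$. Given any $\tilde\theta$ and any varied block $i$, construct $\theta$ by rescaling $\tilde\theta_{V_i}$ and $\tilde\theta_{S_i\setminus V_i}$ to new total masses. Then $\tilde\theta$ is the proportional covariation of $\theta$, and $d_i$ is the only non-zero coefficient. Thus $\partial\nu_i(\tilde\theta)=0$, which proves (c). ∎

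The reversed I-divergence needs no condition. By (2), $\mathcal D(P\|Q)=\sum_i\nu_i(\theta)\mathcal D(\theta_{S_i}\|\bar\theta_{S_i})$, and proportional covariation minimizes each term. This contrast between the two directions is known from the Judy Benjamin problem [5]. In multilinear MMs, no other differentiable φ-divergence behaves in this way.

**Theorem 5.** *Consider a multilinear MM.*

*(i) If $V$ is neutral, proportional covariation is optimal for $V$ with respect to every φ-divergence and the CD distance.*

*(ii) If $V$ is not neutral and $\phi$ is differentiable, it is optimal for $V$ with respect to $\mathcal D_\phi$ if and only if $\mathcal D_\phi$ is a multiple of the reversed I-divergence.*

The proof is in A.6.

### 6.2. Bayesian networks and classifiers

**Corollary 1.** *In a BN, $V$ fails to be neutral if and only if there are two varied rows $(a,\pi)$ and $(b,\pi')$ such that:*

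1. *row $(a,\pi)$ has at least two covaried entries;*
2. *$a$ is a proper ancestor of $b$;*
3. *$\pi$ and $\pi'$ agree on $\Pi_a\cap\Pi_b$;*
4. *if $a$ is a parent of $b$, then the value $\pi'_a$ is covaried in row $(a,\pi)$.*

*Proof.* The usage $P(Y_{\Pi_b}=\pi')$ is affine in row $(a,\pi)$. The coefficient of the entry for $Y_a=v$ is
$$g_v=\frac{P(Y_{\Pi_a}=\pi,\ Y_a=v,\ Y_{\Pi_b}=\pi')}{P(Y_a=v\mid\pi)},$$
a polynomial in the other rows. Neutrality means that, for every pair of varied rows, $g_v$ is the same for all covaried $v$. This is automatic if condition 1 fails.

If condition 2 fails, then $\Pi_b$ contains neither $a$ nor a descendant of $a$, so $g_v$ does not depend on $v$. If condition 3 fails, every $g_v$ is zero. Assume now that conditions 1–3 hold. If $a\in\Pi_b$, then $g_v>0$ exactly when $v=\pi'_a$, which gives condition 4.

If $a\notin\Pi_b$, follow a directed path from $a$ to $b$ and stop at its first vertex $p\in\Pi_b$. Mark one state of each vertex of this shorter path, choosing a covaried $v$ for $a$ and $\pi'_p$ for $p$. Now choose deterministic tables as follows. Each vertex of the path after $a$ takes its marked state exactly when its predecessor does. The vertices off the path are constant, in agreement with $\pi$ and $\pi'$. At this point of the closure of $\Theta$ we have $g_v=1$ and $g_{v'}=0$ for $v'\ne v$. So these polynomials differ on $\Theta$. ∎

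In particular, any set of parameters of childless vertices is neutral. The optimality of arbitrary variations of the feature probabilities of a naive Bayes classifier [13, Theorem 5] therefore extends to all φ-divergences and to the CD distance.

**Example 5.** An analysis is *complete* in the sense of [13] if every product of one parameter from each varied block divides some atomic probability. Take the BN $Y_1\to Y_2\to Y_3$, with $Y_1$ ternary and $Y_3$ binary. Vary $P(Y_1=1)$ and $P(Y_3=1\mid Y_2=1)$. This analysis is complete, but by Corollary 1 it is not neutral.

The optimum can be found explicitly. Let $d>0$ be the I-divergence of the new row of $Y_3$ from the old one, and put $p_v=P(Y_2=1\mid Y_1=v)$. By (2),
$$\mathcal D(Q\|P)=\sum_vQ(Y_1=v)\left(\ln\frac{Q(Y_1=v)}{P(Y_1=v)}+d\,p_v\right).$$
The minimizer has $Q(Y_1=v)\propto P(Y_1=v)e^{-dp_v}$ for $v=2,3$. This is not proportional covariation unless $p_2=p_3$.

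The statement on complete analyses in [13, Theorem 4] therefore needs neutrality as an additional hypothesis. Its proof treats the total weight of the fixed parameters as if it did not depend on the covaried value.

Complete analyses of a multilinear MM are nevertheless optimal for the CD distance. The largest ratios of the varied blocks are all at least one and occur together in some atom. Likewise, the smallest ratios are at most one and occur together. The CD distance is thus the sum of the CD distances of the blocks, and proportional covariation minimizes each of them.

## 7. An application revisited

Section 7 of [13] examines 30 two-way analyses of a BN for cachexia. The varied parameters belong to the subnetwork
$$\mathrm F\to\mathrm{GC}\to\mathrm V\to\mathrm{GM}\to\mathrm A,\qquad \mathrm{GC}\to\mathrm{ML},$$
in which ML is binary and the other variables are ternary. Twenty-five of the pairs are assigned there to one of the three proposed classes.

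By Corollary 1, exactly 11 of the 30 pairs are neutral. In six of them, a parameter of ML is paired with one of V, GM or A, so that neither vertex is an ancestor of the other. In the other five, the two vertices are parent and child, and the row of the child conditions on the varied value of the parent. For these 11 pairs, proportional covariation is optimal for every φ-divergence and for the CD distance.

The remaining 14 of the 25 pairs are complete but not neutral. They are optimal for the CD distance, but have no such guarantee for the I-divergence. These conclusions use only the graph and the list of varied parameters. We have not recomputed the divergences at the fitted values.

## 8. Discussion

For positive analytic models on a finite sample space, with blocks of size at least three, the monomial form is necessary for the known optimality of proportional covariation under all φ-divergences, up to constant weights. The Pythagorean approach of [13] reaches further, to the compensated models of Theorem 1, and no further than that. In other models the rule may still be convenient, but it lacks these guarantees.

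Two questions are left open. For analytic models that are not algebraic, we do not know whether one-way optimality for the I-divergence alone implies the conditions of Theorem 1. For the CD distance, neutrality is sufficient in multilinear MMs but, by Example 5, not necessary, and we have no exact criterion.

## References

1. J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93 (1971), 252–268.
2. H. Chan and A. Darwiche. A distance measure for bounding probabilistic belief change. *International Journal of Approximate Reasoning* 38 (2005), 149–174.
3. I. Csiszár. Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems. *Annals of Statistics* 19 (1991), 2032–2066.
4. I. Csiszár and P. C. Shields. *Information Theory and Statistics: A Tutorial*. Now Publishers, 2004.
5. I. Douven and J.-W. Romeijn. A new resolution of the Judy Benjamin problem. *Mind* 120 (2011), 637–670.
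6. D. Geiger and D. Heckerman. A characterization of the Dirichlet distribution through global and local parameter independence. *Annals of Statistics* 25 (1997), 1344–1369.
7. Pl. Kannappan and C. T. Ng. Measurable solutions of functional equations related to information theory. *Proceedings of the American Mathematical Society* 38 (1973), 303–310.
8. J. Kirby. The theory of the exponential differential equations of semiabelian varieties. *Selecta Mathematica* 15 (2009), 445–486.
9. D. Koller and N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.
10. K. B. Laskey. Sensitivity analysis for probability assessments in Bayesian networks. *IEEE Transactions on Systems, Man, and Cybernetics* 25 (1995), 901–909.
11. M. Leonelli. Sensitivity analysis beyond linearity. arXiv:1901.02062.
12. M. Leonelli, C. Görgen and J. Q. Smith. Sensitivity analysis, multilinearity and beyond. arXiv:1512.02266.
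13. M. Leonelli and E. Riccomagno. A geometric characterization of sensitivity analysis in monomial models. arXiv:1901.02058.
14. H. Nagaoka. Information-geometrical characterization of statistical models which are statistically equivalent to probability simplexes. arXiv:1701.07736.
15. S. Renooij. Co-variation for sensitivity analysis in Bayesian networks: properties, consequences and alternatives. *International Journal of Approximate Reasoning* 55 (2014), 1022–1042.
16. M. Rosenlicht. On Liouville's theory of elementary functions. *Pacific Journal of Mathematics* 65 (1976), 485–492.

## Appendix A. Proofs

### A.1. Coordinates and stationarity

For $j\in S_i$ we use the coordinates
$$t=\theta_j,\qquad \omega=\big(\theta_l/(1-t)\big)_{l\in S_i\setminus\{j\}},\qquad \rho=\theta_{[k]\setminus S_i},$$
and put $w=(\omega,\rho)$. A *$j$-line* is a segment on which $w$ is fixed. Proportional covariation of $\theta_j$ moves along a $j$-line, and $\Theta_{\rm sensi}$ is obtained by letting $\omega$ vary.

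Let $\partial$ be any directional derivative in $\omega$. Suppose that the parameter is moved from $t'$ to $t$. Stationarity at the proportional covariation of the I-divergence and of the reversed I-divergence reads, respectively,
$$\langle\partial P(t,w),\ \ln P(t,w)-\ln P(t',w)\rangle=0, \tag{5}$$
$$\langle\partial P(t,w)/P(t,w),\ P(t',w)\rangle=0. \tag{6}$$

Let $X_j=t(1-t)\,\partial/\partial t$, a vector field along the $j$-lines. For $j,l\in S_i$,
$$X_j\theta_l=\theta_l(\delta_{jl}-\theta_j),\qquad X_jX_l=X_lX_j,\qquad\sum_{j\in S_i}X_j=0. \tag{7}$$
These identities hold because $X_j$ acts as $\partial/\partial\eta_j$ when $\theta_l=e^{\eta_l}/\sum_{h\in S_i}e^{\eta_h}$. The fields $X_j$, $j\in S_i$, span the tangent space of block $i$.

We will use the following observation twice.

(∗) If $\#S_i\ge3$, $j\ne l$ lie in $S_i$, and $f(\theta_j)=g(\theta_l)$ on $\Theta$, then $f$ and $g$ are the same constant.

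It holds because $(\theta_j,\theta_l)$ takes all positive values with sum less than one.

### A.2. From real relations to integer relations

Let $F\supset\mathbb R$ be a field, and let $d:F\to\Omega$ be the universal $\mathbb R$-linear derivation into the $F$-vector space of Kähler differentials. We need two results of Ax [1], in the form given in [16, Propositions 2 and 4].

- **(A1)** Every $\mathbb R$-linear derivation $f\mapsto f'$ of $F$ induces an additive map $L:\Omega\to\Omega$ with $L(f\,dg)=f'\,dg+f\,d(g')$.
- **(A2)** Let $\beta_1,\dots,\beta_p\in\mathbb R$ be linearly independent over $\mathbb Q$. If non-zero $f_1,\dots,f_p\in F$ and $g\in F$ satisfy $\sum_h\beta_h\,df_h/f_h=dg$, then every $f_h$ is algebraic over $\mathbb R$.

For an analytic map $x:\Theta\to\mathbb R^m_{>0}$, let $R_j(x)$ be the real span of the vectors $r\in\mathbb Z^m$ such that $x^r$ is constant on every $j$-line.

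**Lemma 3.** *Let $x:\Theta\to\mathbb R^m_{>0}$ and $u:\Theta\to\mathbb R^m$ be analytic, and fix $j$. Suppose that*

*(i) $\langle u(t,w),\ln x(t',w)\rangle$ does not depend on $t'$,*

*and that one of the following holds:*

*(ii) $\langle u(t,w)/x(t,w),\,x(t',w)\rangle$ does not depend on $t'$;*

*(ii′) the entries of $x$ are algebraic functions.*

*Then $u(\bar\theta)\in R_j(x)$ for every $\bar\theta\in\Theta$. In particular, $\theta\mapsto\langle u(\bar\theta),\ln x(\theta)\rangle$ is constant on every $j$-line, whether or not that line contains $\bar\theta$.*

*Proof. Reduction to one line.* Let $r\in\mathbb Z^m$ be such that $x^r$ is not constant on every $j$-line. By analyticity, the $w$ for which $x(\cdot,w)^r$ is constant form a null set. There are countably many $r$. So for almost every $w$, any $x^r$ that is constant on the line $w$ is constant on all $j$-lines. Under (ii′), the entries of $x(\cdot,w)$ are also algebraic over $\mathbb R(t)$ for almost every $w$. Since $u$ is continuous and $R_j(x)$ is closed, it suffices to treat such a $w$. We fix it and drop it from the notation.

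Let $F$ be the fraction field of the ring of real-analytic functions on $(0,1)$, with the usual derivative. Put $\ell_a=\ln x_a\in F$.

*Constant vectors.* We claim that
$$b\in\mathbb R^m,\quad g\in F,\quad\sum_ab_a\frac{dx_a}{x_a}=dg\qquad\Longrightarrow\qquad b\in R_j(x). \tag{8}$$
Write $b=\sum_h\beta_hr_h$, with $r_h\in\mathbb Z^m$ and the $\beta_h$ linearly independent over $\mathbb Q$. Then $\sum_h\beta_h\,d(x^{r_h})/x^{r_h}=dg$. By (A2), each analytic function $x^{r_h}$ is algebraic over $\mathbb R$, and hence constant. By the choice of $w$, each $r_h$ lies in $R_j(x)$. This proves (8).

*Case (ii′).* Fix $t_0$ and put $b=u(t_0)$. By (i), $\sum_ab_ax_a'/x_a=0$. Applying both $d$ and the usual derivative to the minimal equation of $x_a$ over $\mathbb R(t)$ gives $dx_a=x_a'\,dt$. Hence $\sum_ab_a\,dx_a/x_a=0$, and (8) applies.

*Case (ii).* Let $v$ and $g$ be analytic vectors such that $\langle v(t),g(t')\rangle$ does not depend on $t'$. Then $\sum_av_a\,dg_a=0$ in $\Omega$. To see this, note that $v$ takes values in the real subspace of vectors $b$ for which $\langle b,g\rangle$ is constant. Expand $v$ in a basis of that subspace and use $d\langle b,g\rangle=0$.

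Applying this to (i) and (ii) gives $\sum_au_a\,d\ell_a=0$ and $\sum_au_a\,dx_a/x_a=0$. Therefore $u$ belongs to the $F$-vector space
$$M=\Big\{v\in F^m:\sum_av_a\gamma_a=0\Big\},\qquad\gamma_a=d\ell_a-\frac{dx_a}{x_a}.$$
By (A1),
$$L\Big(\frac{dx_a}{x_a}\Big)=\frac{d(x_a')}{x_a}-\frac{x_a'\,dx_a}{x_a^2}=d\Big(\frac{x_a'}{x_a}\Big)=L(d\ell_a).$$
So $L\gamma_a=0$, and $L(\sum_av_a\gamma_a)=\sum_av_a'\gamma_a$. Thus $M$ is closed under differentiation.

Take the basis of $M$ in reduced row echelon form. The derivative of a basis vector lies in $M$ and vanishes in every pivot position, so it is zero. The basis vectors are therefore real constant vectors $b$. Each satisfies $\sum_ab_a\,dx_a/x_a=d\langle b,\ell\rangle$, so it lies in $R_j(x)$ by (8). Since $u$ is an $F$-linear combination of them, it takes values in $R_j(x)$. ∎

### A.3. Proof of Theorem 1

**(a) implies (b).** Equations (5) and (6) give hypotheses (i) and (ii) of Lemma 3 for $x=P$ and $u=\partial P$. Hence
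$$\langle\partial P(\bar\theta),\ \ln P(t,w)-\ln P(t',w)\rangle=0$$
for all $\bar\theta$, $t$, $t'$ and $w$, and for every direction $\partial$. Integrating from $\omega$ to $\bar\omega$ gives
$$\langle P(t,\bar\omega,\rho)-P(t,\omega,\rho),\ \ln P(t,\omega,\rho)-\ln P(t',\omega,\rho)\rangle=0. \tag{9}$$
By (4), this is the Pythagorean identity for $V=\{j\}$.

**(b) implies (d).** We proceed in three steps.

*Step 1: one block.* Fix $i$, and let $\bar\theta$ and $\theta$ have the same value $\rho$ outside $S_i$. For $j\in S_i$ put
$$\kappa_j(\bar\theta,\theta)=\langle P_{\bar\theta},\,X_j\ln P_\theta\rangle.$$
Differentiating (9) in $t'$ shows that $\kappa_j$ depends on $\bar\theta_{S_i}$ only through $\bar\theta_j$. By (7), $\sum_j\kappa_j=0$. Differentiating this sum as mass is moved from $\bar\theta_l$ to $\bar\theta_j$ gives $\partial\kappa_j/\partial\bar\theta_j=\partial\kappa_l/\partial\bar\theta_l$. By (∗), these derivatives have a common value $\nu(\theta)$ that does not depend on $\bar\theta_{S_i}$. Also $\kappa_j(\theta,\theta)=X_j|P_\theta|=0$. Therefore
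$$\kappa_j(\bar\theta,\theta)=\nu(\theta)(\bar\theta_j-\theta_j),$$
which shows in particular that $\nu$ is analytic on $\Theta$.

The fields commute, so $X_l\kappa_j=X_j\kappa_l$, where they act on $\theta$. For $j\ne l$ we have $X_l\theta_j=X_j\theta_l$, and hence
$$(\bar\theta_j-\theta_j)X_l\nu=(\bar\theta_l-\theta_l)X_j\nu.$$
The block has a third index, so we may choose $\bar\theta_l=\theta_l$ and $\bar\theta_j\ne\theta_j$. Thus $X_l\nu=0$ for every $l\in S_i$, and $\nu$ is a function $\nu_i$ of $\rho$ alone.

By (7), $X_j\sum_{l\in S_i}\bar\theta_l\ln\theta_l=\bar\theta_j-\theta_j$. We conclude that, when $\bar\theta$ and $\theta$ agree outside $S_i$,
$$\langle P_{\bar\theta},\ln P_\theta\rangle-\nu_i(\bar\theta)\sum_{l\in S_i}\bar\theta_l\ln\theta_l\quad\text{does not depend on }\theta_{S_i}. \tag{10}$$

*Step 2: all blocks.* Put $\mu_l(\theta)=\nu_i(\theta)\theta_l$ for $l\in S_i$. Define maps into $\mathbb R^{q+k}$ by
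$$x(\theta)=(P_\theta,\ \theta),\qquad u(\theta)=(P_\theta,\ -\mu(\theta)).$$
For each $j\in[k]$, hypothesis (i) of Lemma 3 follows from (10), since the other blocks are constant on a $j$-line. Hypothesis (ii) holds because
$$\langle u(\bar\theta)/x(\bar\theta),\,x(\theta)\rangle=1-\sum_i\nu_i(\bar\theta).$$
Hence $u(\bar\theta)\in R_j(x)$ for all $j$ and all $\bar\theta$. In other words, $u(\bar\theta)$ is orthogonal to
$$T=\sum_{j\in[k]}R_j(x)^\perp.$$
The subspace $T$ has a rational basis. It contains $X_j\ln x(\theta)$ for all $j$ and $\theta$, and so it contains every difference $\ln x(\theta)-\ln x(\theta')$.

*Step 3: the form of the model.* No non-trivial linear combination of the $\ln\theta_j$ is constant on $\Theta$, as one sees by letting a single $\theta_j$ tend to zero. The differences $\ln\theta-\ln\theta'$ therefore span $\mathbb R^k$, and $T$ projects onto the last $k$ coordinates. Since $T$ is rational,
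$$T=\{(A\eta+B\zeta,\ \eta):\eta\in\mathbb R^k,\ \zeta\in\mathbb R^s\}$$
for a rational matrix $A$ and an integer matrix $B$ of full column rank $s$. It follows that
$$\ln P_\theta=\ln c+A\ln\theta+B\ln z(\theta)$$
for a constant positive vector $c$ and a positive function $z$. Orthogonality of $u(\theta)$ to $T$ says that $B^{\mathsf T}P_\theta=0$ and $A^{\mathsf T}P_\theta=\mu(\theta)$. The first equation completes (1). The second shows that the usage of block $i$ is $\nu_i$, which does not depend on that block.

**(d) implies (c).** This is Proposition 1.

**(c) implies (a).** If only block $i$ changes, the I-divergence in either direction is a fixed non-negative multiple of the corresponding divergence within that block. Proportional covariation minimizes both, as noted at the end of Section 4. ∎

### A.4. Proof of Theorem 2

**(i)** One-way optimality for the I-divergence gives (5). For an algebraic model, Lemma 3 then applies to $x=P$ and $u=\partial P$, with hypothesis (ii′). As in A.3 we obtain (9), which is condition (b) of Theorem 1. The converse is contained in condition (a).

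**(ii)** Sufficiency follows from (2), as noted after Theorem 4.

For necessity, work in the ring of real polynomial functions on the affine hull of $\Theta$, which has unique factorization. Write $P_\theta(y)=c_y\prod_ff^{e_{y,f}}$, where $f$ runs over pairwise non-proportional irreducible polynomials, each dividing some $P_\theta(y)$. The polynomial $m_f=\sum_ye_{y,f}P_\theta(y)$ is positive on $\Theta$, and so it is not zero.

Fix $j\in S_i$, and let $\mathbf e_j$ be the corresponding vertex of the simplex of block $i$. Let $h_\lambda$ replace $\theta_{S_i}$ by $\lambda\theta_{S_i}+(1-\lambda)\mathbf e_j$ and fix the other blocks. For $0<\lambda<1$, it moves points along their $j$-lines. Let $\partial$ now be the derivative in a direction $\mathbf e_l-\mathbf e_{l'}$ with $l,l'\in S_i\setminus\{j\}$. Equation (6) becomes
$$\sum_f(m_f\circ h_\lambda)\,\frac{\partial f}{f}=0.$$
Clearing denominators shows that each $f$ divides $(m_f\circ h_\lambda)\,\partial f$. We claim that one of the following holds:

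- $(\mathrm I_j)$ $f$ depends on block $i$ only through $\theta_j$;
- $(\mathrm{II}_j)$ $f$ is homogeneous in the coordinates $(\theta_l)_{l\in S_i\setminus\{j\}}$ of block $i$.

If $(\mathrm I_j)$ fails, then some $\partial f$ is non-zero. It has smaller degree than $f$, so $f$ divides $m_f\circ h_\lambda$. Thus $f\circ h_\lambda^{-1}$ divides $m_f$ for every $\lambda\in(0,1)$. Up to scalars, $m_f$ has finitely many irreducible factors, so two values of $\lambda$ give proportional factors. Hence $f\circ h_\sigma$ is proportional to $f$ for some positive $\sigma\ne1$. Since $h_\sigma$ multiplies the coordinates in $(\mathrm{II}_j)$ by $\sigma$, the claim follows.

Now let $i$ be a block on which $f$ depends, and let $D\ge1$ be the degree of $f$ in that block. If $(\mathrm{II}_j)$ holds, Euler's identity says that the derivative of $f$ in the direction $\theta_{S_i}-\mathbf e_j$ equals $D\cdot f$. If this held for all $j\in S_i$, subtraction would show that $f$ is constant in every direction $\mathbf e_j-\mathbf e_l$, a contradiction. So $(\mathrm I_j)$ holds for some $j$.

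Take $l\in S_i\setminus\{j\}$. Since $\#S_i\ge3$, the coordinates $\theta_j$ and $\theta_l$ vary independently. Hence $(\mathrm I_l)$ fails and $(\mathrm{II}_l)$ holds. Together, $(\mathrm I_j)$ and $(\mathrm{II}_l)$ give $f=\theta_j^D\,g(\rho)$. By irreducibility, $f$ is a constant multiple of $\theta_j$. The model is therefore a weighted MM.

**(iii)** By (i), optimality for the I-divergence implies conditions (a) and (c) of Theorem 1. By (ii), the model is a weighted MM. Its usages are the functions in (c), because the coefficients in (2) are unique. The converse follows from Theorem 1. ∎

### A.5. Proof of Theorem 3

Clearly (a) implies (b).

**(b) implies (c).** Fix $j\in S_i$, and write $P_y(t,w)$ for the probability of $y$. Put $\Lambda_y=P_y(t,w)/P_y(t',w)$. Stationarity gives
$$\sum_y\partial P_y(t,w)\,\Lambda_y^{\alpha-1}=0,\qquad\alpha=2,\dots,q.$$
The same equation holds for $\alpha=1$, since the probabilities sum to one. By the Vandermonde determinant, the sum of $\partial P_y(t,w)$ over each level set of $y\mapsto\Lambda_y$ is zero.

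Call $y$ and $y'$ *$j$-equivalent* if $P_y/P_{y'}$ is constant on every $j$-line. For inequivalent atoms, $\Lambda_y-\Lambda_{y'}$ is a non-zero analytic function of $(t,t',w)$. On a dense set of such triples the level sets are therefore the equivalence classes. By continuity,
$$\text{the probability of each $j$-class depends on block $i$ only through }\theta_j. \tag{11}$$

Fix $y$ and $\rho$, and let $G$ be the probability of the $j$-class of $y$. The ratio $P_y/G$ is constant on $j$-lines. So $X_j\ln P_y=X_j\ln G$, which by (11) is a function $g_j(\theta_j)$. For $l\ne j$, the identity $X_lX_j\ln P_y=X_jX_l\ln P_y$ reads
$$-\theta_j\theta_l\,g_j'(\theta_j)=-\theta_j\theta_l\,g_l'(\theta_l).$$
By (∗), $g_j(\theta_j)=a_{y,j}-N\theta_j$, with $N$ independent of $j$. Since $\sum_jX_j=0$, we have $N=\sum_ja_{y,j}$. By (7), the functions $\ln P_y$ and $\sum_la_{y,l}\ln\theta_l$ have the same derivative along every $X_j$. Thus
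$$P_y=c_y(\rho)\prod_{l\in S_i}\theta_l^{a_{y,l}(\rho)},$$
with real exponents that are continuous in $\rho$.

Next we show that the exponents are non-negative integers. On a $j$-line,
$$1=\sum_yc_y'\,t^{a_{y,j}}(1-t)^{b_y}$$
for some $c_y'>0$ and real $b_y$. The terms with $a_{y,j}\in\mathbb Z_{\ge0}$ extend analytically to $t=0$, and hence so does the sum of the other terms. If there were any other terms, their sum would be asymptotic to $Ct^a$, where $C>0$ and $a\notin\mathbb Z_{\ge0}$ is their least exponent. This is impossible for a function that is analytic at zero.

Being continuous and integer-valued, the exponents do not depend on $\rho$. Collect them, over all blocks, in a matrix $A$. Then $P_\theta(y)/\theta^{A_y}$ depends on no block, so the model is a weighted MM.

Finally, the $j$-classes are now the level sets of $(A_{y,j},N_i(y))$. By (11), $P_\theta(N_i=D)$ depends on block $i$ only through $\theta_j$, for every integer $D$. This holds for every $j\in S_i$, and any two of these coordinates vary independently. So it does not depend on block $i$ at all.

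**(c) implies (a).** Fix $j\in S_i$ and $\rho$. The sum of $c_y\theta^{A_y}$ over the atoms with $N_i(y)=D$ is a homogeneous polynomial of degree $D$ in $\theta_{S_i}$. It takes a constant value $p_D$ on the simplex, so it equals $p_D|\theta_{S_i}|^D$. Extracting the terms of degree $a$ in $\theta_j$ gives
$$P_\theta\big(\{y:N_i(y)=D,\ A_{y,j}=a\}\big)=p_D\binom Da\theta_j^a(1-\theta_j)^{D-a}.$$
The statistic $(N_i(y),A_{y,j})$ thus has the same law throughout $\Theta_{\rm sensi}$. The ratio $\tilde P/P$ is a function of it, so Lemma 2 applies. ∎

### A.6. Proof of Theorem 5

**(i)** Use the representation of Lemma 1. Let $\hat\xi$ be obtained from $\xi$ by merging the covaried indices of each varied block into one symbol. The law of $\hat\xi$ is the same throughout $\Theta_{\rm sensi}$.

The usage $\nu_i$ is a polynomial whose value at the vertex $\xi$ is $N_i(y(\xi))$. If block $i$ is varied, neutrality says that this polynomial is unchanged when mass moves between covaried indices of a block. So $N_i(y(\xi))$ is a function of $\hat\xi$.

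For each varied block, record whether the atom contains no index of that block, a covaried index, or a particular varied index. This statistic is a function of $\hat\xi$, and it determines $\tilde P/P$. Lemma 2 applies.

**(ii)** Optimality for the reversed I-divergence was noted after Theorem 4. Conversely, suppose that proportional covariation is optimal for $\mathcal D_\phi$. Put $\psi=\phi'-\phi'(1)$, which is continuous because $\phi$ is convex and differentiable. As $V$ is not neutral, there are a varied block $i$ and a derivative $\partial$ along $\Theta_{\rm sensi}$ such that the polynomial $\partial\nu_i$ is non-zero on a dense subset of $\Theta$.

Take $\tilde\theta$ in that subset, put $a=|\tilde\theta_{V_i}|$, and choose $b\in(0,1)$. Construct $\theta$ by rescaling $\tilde\theta_{V_i}$ and $\tilde\theta_{S_i\setminus V_i}$ to total masses $b$ and $1-b$. By regularity and Proposition 1, for $\bar\theta\in\Theta_{\rm sensi}$,
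$$\sum_yQ(y)\,\psi\Big(\frac{\tilde P(y)}{P(y)}\Big)=\nu_i(\bar\theta)\left[a\,\psi\Big(\frac ab\Big)+(1-a)\,\psi\Big(\frac{1-a}{1-b}\Big)\right].$$
At $\bar\theta=\tilde\theta$, the left side has the same derivative as $\mathcal D_\phi(Q\|P)$, namely zero. So the bracket vanishes, and by continuity it vanishes for all $a,b\in(0,1)$.

Given $x>1>x'>0$, take $b=(1-x')/(x-x')$ and $a=bx$. Then $(1-a)/(1-b)=x'$, and the vanishing of the bracket becomes
$$\frac{x\,\psi(x)}{x-1}=\frac{x'\psi(x')}{x'-1}.$$
Both sides therefore equal a constant $C$, so $\psi(x)=C(1-1/x)$. Hence $\phi(x)$ is $-C\ln x$ plus a multiple of $x-1$, and $\mathcal D_\phi(Q\|P)=C\,\mathcal D(P\|Q)$. ∎
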